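# Which Zames–Falb multipliers survive the biases of a neural network? An exact condition for activations with log-concave derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zames–Falb multipliers that couple different neurons can greatly improve stability certificates for linear systems in feedback with a neural network. Their usual justification needs identical neurons, a property that is lost when a network with biases is shifted to its equilibrium. We determine which of these multipliers survive the shift. We consider activations with a bounded log-concave derivative, such as tanh, the logistic sigmoid and softplus, and any steady state or reference trajectory inside the region where this derivative is positive. A multiplier then preserves positivity if and only if the reference outputs of the neurons satisfy explicit linear inequalities. For tanh these read $|Mw^*|\le\rho$, where $\rho$ is the row dominance margin of the multiplier $M$. An upper slope bound is accommodated by an explicit diagonal term. Among continuously differentiable activations with positive derivative, log-concavity is necessary for the criterion. The result yields stability certificates in the form of linear matrix inequalities. For a class of integrator plants with uncertain input matrix, the same condition is necessary and sufficient for robust global stability.

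## I. Introduction

Integral quadratic constraints (IQCs) [2] and their static counterparts are a standard tool for certifying systems that contain neural networks (NNs) [3], [4]. Pauli, Gramlich, Berberich and Allgöwer [1] brought acausal Zames–Falb multipliers into this setting. In their pendulum example, diagonal multipliers hardly improve on the circle criterion, whereas multipliers that couple different neurons enlarge the certified region of attraction (ROA) considerably. That network has no biases. With biases, each neuron is shifted by a different amount, the nonlinearity is no longer repeated, and [1] falls back on diagonal Zames–Falb multipliers.

In this paper, we ask how much of the coupling really has to be given up. The shifted neurons are translates of a single function, and the translations are known.

Multipliers for repeated nonlinearities are well understood [5]–[9], but less is known about shifted ones. Stability multipliers do not in general preserve incremental positivity [10]. For the class of all periodically varying monotone nonlinearities, only lags that are multiples of the period remain valid [11]. The closest positive result that we know is due to Heath, Carrasco and Altshuller [12]. They give sufficient norm conditions for one scalar nonlinearity between monotone bounds, including a saturation with an offset. For ReLU, couplings are available from positivity and complementarity [3], and the unshifted case is treated in depth in [13], [14]. These identities do not hold for smooth activations.

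Our main contribution is a necessary and sufficient condition for activations with bounded log-concave derivative. It covers any number of neurons, acausal finite impulse response multipliers of any order, and constant or time-varying references inside the region where the activation is strictly increasing. The condition involves only the reference outputs and the two saturation levels. It therefore describes exactly the trajectories around which a given multiplier does preserve incremental positivity. We also show that the criterion characterizes log-concavity and that the correction for finite slopes is optimal for this class. The proof combines the classical area inequality behind Zames–Falb multipliers [5] with a concavity property of log-concave distributions due to Bobkov [15].

Section II states the problem and the multiplier results. Section III derives the stability test, Section IV gives two examples, and Section V concludes. The multiplier results are proved in the Appendix.

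**Notation:** Inequalities and absolute values of vectors are taken entrywise, and $e$ is the all-ones vector. The index $k$ denotes time, and $i,j$ denote neurons. We write $\mathcal E(X,x_*)=\{x\mid(x-x_*)^\top X(x-x_*)\le1\}$. A matrix is doubly hyperdominant if its off-diagonal entries are nonpositive and its row and column sums are nonnegative.

## II. IQCs for shifted activations

### A. Problem formulation

Consider the plant $x_{k+1}=Ax_k+Bu_k+\zeta_k$ with an exogenous signal $\zeta$, in feedback with a feed-forward network $u_k=\mathrm{NN}(Cx_k)$. The network has $n$ neurons, arbitrary biases and activation $\varphi$. We stack the inputs and outputs of the neurons in $v_k$ and $w_k=\varphi(v_k)$.

Let $(x^*_k,v^*_k,w^*_k)_{k\in\mathbb Z}$ be a reference solution. The case studied in [1] is a steady state with $\zeta=0$. The deviations from the reference obey

$$\tilde x_{k+1}=A\tilde x_k+BR_u\tilde w_k,\qquad \tilde v_k=N_0\tilde x_k+N_1\tilde w_k, \tag{1}$$

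$$\tilde w_k=\varphi(v^*_k+\tilde v_k)-w^*_k, \tag{2}$$

where $R_u,N_0,N_1$ are assembled from $C$ and the weights as in [1].

**Definition 1 (Admissible activation).** A nonconstant Lipschitz function $\varphi:\mathbb R\to\mathbb R$ is *admissible* if its derivative agrees almost everywhere with a bounded, nonnegative, log-concave function, again denoted by $\varphi'$. We write $J$ for the interior of $\{\varphi'>0\}$ and call $\mathcal I=\varphi(J)=(w_-,w_+)$ the *range*. Its endpoints may be infinite.

Examples are tanh, the logistic sigmoid, erf, softplus and the standard ELU, all with $J=\mathbb R$, as well as ReLU and hard tanh. **Throughout, we assume $v^*_{k,i}\in J$.** A strictly inactive ReLU can be converted into an active one through $\mathrm{ReLU}(v)=v+\mathrm{ReLU}(-v)$.

A multiplier with coefficients $M_{-\ell},\dots,M_\ell\in\mathbb R^{n\times n}$ acts by $(Mw)_k=\sum_\tau M_\tau w_{k-\tau}$. We call all entries $M_{\tau,ij}$ other than $M_{0,ii}$ *couplings*, and write $\sum'$ for sums over nonzero couplings. The row and column margins are

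$$\rho_i=M_{0,ii}-\sum\nolimits'_{\tau,j}|M_{\tau,ij}|,\qquad c_i=M_{0,ii}-\sum\nolimits'_{\tau,j}|M_{\tau,ji}|. \tag{3}$$

**Definition 2.** $M$ is a *ZF-R multiplier* for $\varphi$ if $\rho\ge0$, $c\ge0$, and either all couplings are nonpositive or $\varphi$ is odd.

This is the classical class for repeated nonlinearities, which [1] uses for bias-free networks.

**Problem 1.** Given $\varphi$ and the reference, find all ZF-R multipliers that remain valid for (2).

### B. The surviving multipliers

For a nonzero coupling, put $\sigma_{\tau,ij}=-\operatorname{sign}M_{\tau,ij}$. For $t,t'\in\mathcal I$, define

$$\gamma(t,t')=\begin{cases}\dfrac{t'-t}{w_+-t},&t'\ge t,\\[2mm] \dfrac{t-t'}{t-w_-},&t'<t,\end{cases}$$

with value zero if the denominator is infinite. Thus $\gamma\in[0,1)$ is the fraction of the way from $t$ to saturation at which $t'$ lies.

**Theorem 1 (Multipliers after the shift).** *Let $\varphi$ be admissible, let $\nu\ge\sup\varphi'$ be finite, and let $M$ be a ZF-R multiplier for $\varphi$. The following are equivalent, where (5) and (6) are required for all finitely supported $\tilde v$, with $\tilde w$ given by (2).*

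*(i) For all $k$,*

$$w_-\,\rho\ \le\ (Mw^*)_k\ \le\ w_+\,\rho, \tag{4}$$

*where an inequality with an infinite endpoint is omitted.*

*(ii) The multiplier preserves positivity:*

$$\sum_k\tilde v_k^\top(M\tilde w)_k\ge0. \tag{5}$$

*(iii) The slope-restricted IQC*

$$\sum_k\Big[(\nu\tilde v_k-\tilde w_k)^\top(M\tilde w)_k+\tilde w_k^\top K_k\tilde w_k\Big]\ge0 \tag{6}$$

*holds with $K_k=\operatorname{diag}(\kappa_{k,1},\dots,\kappa_{k,n})$, where*

$$\kappa_{k,i}=\tfrac12\sum\nolimits'_{\tau,j}|M_{\tau,ji}|\ \gamma\big(w^*_{k,i},\,\sigma_{\tau,ji}w^*_{k+\tau,j}\big). \tag{7}$$

*(iv) Inequality (6) holds for some sequence of matrices $K_k$.*

*If, in addition, $M_{-\tau}=M_\tau^\top$ for all $\tau$ and $\nu\ge2\sup\varphi'$, then (i) implies (6) with $K_k=0$.*

The proof is given in Appendices A and B. For tanh at a steady state, (4) becomes

$$\Big|\sum\nolimits_\tau M_\tau\,w^*\Big|\le\rho .$$

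Hence the biases only consume row dominance, and they consume none in a row in which the weighted reference outputs cancel.

Several known classes are special cases:

- At a steady state, suppose that all couplings are nonpositive and join neurons with equal $v^*_i$. Then (4) is automatic and $K_k=0$. This includes the diagonal multipliers with nonpositive couplings.
- For odd $\varphi$ and $v^*=0$, every ZF-R multiplier satisfies (4), and $K_k=0$.
- For one odd neuron with range $(-1,1)$ at a steady state, let $M_0=1$, and let $h_+$ and $h_-$ be the total absolute weights of the negative and positive couplings. Then (4) reads $h_++\frac{1+|w^*|}{1-|w^*|}h_-\le1$. Up to strictness, this is the sufficient condition of [12, Cor. 4] for a saturation with offset.

**Remark 1 (Local slope bounds).** Suppose that all $v^*_{k,i}$ and $v_{k,i}$ lie in an interval on which $0\le\mu\le\varphi'\le\nu$, and that $\varphi'(v^*_{k,i})>\mu$. Define

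$$\psi(v)=\int_0^v\min\{\max\{\varphi'(s)-\mu,0\},\,\nu-\mu\}\,ds .$$

Since $u\mapsto\log(\exp(u)-\mu)$ is concave and increasing, $\psi$ is admissible. It is odd if $\varphi$ is, and its increments on the interval are $\tilde q=\tilde w-\mu\tilde v$. Theorem 1, with (4) and (7) evaluated for $\psi$, therefore gives the local IQC

$$\sum_k\big[(\nu\tilde v_k-\tilde w_k)^\top(M\tilde q)_k+\tilde q_k^\top K_k\tilde q_k\big]\ge0 .$$

### C. Sharpness

The next result examines the three ingredients of Theorem 1: log-concavity, the correction (7), and the ZF-R conditions. Static multipliers $M=M_0$ and steady states suffice for this purpose.

**Theorem 2 (Sharpness).**

*(a) Let $\varphi$ be continuously differentiable with $\varphi'>0$ on $\mathbb R$ and range $(w_-,w_+)$. Suppose that, for every $n$, every $v^*$ and every doubly hyperdominant $M$ satisfying (4), we have $\tilde v^\top M\tilde w\ge0$ for all sufficiently small $\tilde v$. Then $\varphi'$ is log-concave.*

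*(b) Fix a bounded open interval $\mathcal I$ and $\nu>0$, and let $\hat\gamma:\mathcal I^2\to\mathbb R$ satisfy $\hat\gamma(t,t)=0$. Suppose that (i) implies (iii) with $\hat\gamma$ in place of $\gamma$, for every $n$, every steady state, every doubly hyperdominant $M$ and every admissible $\varphi$ with range $\mathcal I$ and $\varphi'\le\nu$. Then $\hat\gamma\ge\gamma$.*

*(c) Fix a bounded interval $\mathcal I=(w_-,w_+)$, a vector $w^*\in\mathcal I^n$ and an arbitrary $M\in\mathbb R^{n\times n}$. Then $\tilde v^\top M\tilde w\ge0$ holds for all $\tilde v$ and all admissible $\varphi$ whose range contains $\mathcal I$, with $v^*=\varphi^{-1}(w^*)$, if and only if $M$ is doubly hyperdominant and $w_-Me\le Mw^*\le w_+Me$.*

The proof is given in Appendix C. By (a), the criterion fails for arctan and softsign, even on arbitrarily small boxes. Part (c) is a counterpart, for shifted activations, of the characterization in [8].

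Part (b) concerns the whole class, and a particular activation may allow a smaller correction. For tanh with $\nu=1$, however, the correction cannot simply be dropped. The data

$$M=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad w^*=\begin{bmatrix}1/2\\0\end{bmatrix} \tag{8}$$

satisfy (4), but the quadratic part of $(\tilde v-\tilde w)^\top M\tilde w$ at zero is $\frac14\tilde v_1(\frac32\tilde v_1-\tilde v_2)$, which is indefinite.

### D. Hard factorization and computational cost

We use the factorization of [1]. Let the filter $\Psi^{\rm ZF}$ have zero initial state and output $r_k=(\tilde v_k,\dots,\tilde v_{k-\ell},\tilde w_k,\dots,\tilde w_{k-\ell})$. With $\tilde p=\nu\tilde v-\tilde w$, define the symmetric matrix $P(M,K)$ by

$$r_k^\top P(M,K)r_k=\tilde p_k^\top M_0\tilde w_k+\sum_{\tau=1}^{\ell}\big(\tilde p_k^\top M_\tau\tilde w_{k-\tau}+\tilde p_{k-\tau}^\top M_{-\tau}\tilde w_k\big)+\tilde w_k^\top K\tilde w_k .$$

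Truncating $\tilde v$ to $[0,N]$ also truncates $\tilde w$. The sum of the above terms over $0\le k\le N$ is therefore the left side of (6) for the truncated signal, with $K_k=K$. Consequently, if $M$ satisfies (4) and $K$ is a diagonal upper bound for the matrices $K_k$ of Theorem 1, we obtain the hard IQC

$$\sum_{k=0}^N r_k^\top P(M,K)r_k\ge0\qquad\text{for all }N\ge0. \tag{9}$$

For nonpositive couplings, (4) and (7) are linear in $M$. At a steady state, the biases then cost at most $2n$ scalar inequalities and no decision variables beyond those of ZF-R. For signed couplings, $\rho$ is concave and $\kappa$ is convex in $M$, and both are piecewise linear. The feasible pairs $(M,K)$ thus form a polyhedral cone for every constant or periodic reference.

## III. Stability analysis

The new multipliers can be added to existing ones. Write $\tilde v^1_k=Q\tilde x_k$ for the input of the first layer, denote the rows of $Q$ by $Q_j$, and choose a vector $d>0$. Let $(\Psi^0,P^0)$ be any hard IQC that holds on $[0,N]$ whenever $|\tilde v_k^1|\le d$ for $0\le k\le N$. At a steady state, this may be the combination of local circle, Yakubovich and diagonal Zames–Falb multipliers from [1].

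Let $(A_{\rm tot},B_{\rm tot},C_{\rm tot},D_{\rm tot})$ realize the map from $\tilde w$ to the stacked outputs of $\Psi^{\rm ZF}$ and $\Psi^0$ along (1). Its state is $\eta=(\tilde x,\xi)$, where $\xi$ is the filter state.

**Theorem 3.** *Let $\varphi$ be admissible and $\nu\ge\sup\varphi'$. Let $M$ be a ZF-R multiplier satisfying (4), let $K$ be as in Section II-D, and put $P=\operatorname{blkdiag}(P(M,K),P^0)$. Suppose that $X\succ0$ satisfies*

$$\begin{bmatrix}I&0\\A_{\rm tot}&B_{\rm tot}\\C_{\rm tot}&D_{\rm tot}\end{bmatrix}^\top\begin{bmatrix}-X&0&0\\0&X&0\\0&0&P\end{bmatrix}\begin{bmatrix}I&0\\A_{\rm tot}&B_{\rm tot}\\C_{\rm tot}&D_{\rm tot}\end{bmatrix}\prec0, \tag{10}$$

$$d_j^2X\succeq\begin{bmatrix}Q_j&0\end{bmatrix}^\top\begin{bmatrix}Q_j&0\end{bmatrix}\quad\text{for all }j. \tag{11}$$

*Then the reference is stable, and $x_k-x_k^*\to0$ for every $x_0\in\mathcal E(X_x,x_0^*)$, where $X_x$ is the block of $X$ that belongs to $\tilde x$.*

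*Proof.* We follow the dissipation argument of [1], [4]. Put $V(\eta)=\eta^\top X\eta$ and $\xi_0=0$, so that $V(\eta_0)\le1$. Suppose that $V(\eta_k)\le1$ for $k\le N$. By (11), $|\tilde v^1_k|\le d$ for these $k$, so both (9) and the IQC $(\Psi^0,P^0)$ hold on $[0,N]$. Summing (10) along the trajectory gives

$$V(\eta_{N+1})+\varepsilon\sum_{k=0}^N\|\eta_k\|^2\le V(\eta_0)$$

for a fixed $\varepsilon>0$. By induction this holds for all $N$, which proves stability and convergence. ∎

## IV. Examples

Both examples use tanh and are verified analytically.

### A. An exact condition for global stability

Consider an integrator plant controlled by a network with one hidden layer and bias $b$:

$$x_{k+1}=x_k+Bu_k,\qquad u_k=-M\big(\tanh(x_k+b)-w^*\big),\qquad w^*=\tanh b. \tag{12}$$

Here (4) decides the behavior of the actual closed loop.

**Theorem 4.** *Let $M=M^\top\succ0$ be diagonally dominant with row margins $\rho$.*

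*(a) If $|Mw^*|\le\rho$, the origin of (12) is globally asymptotically stable for every symmetric $B$ with $0\prec B\prec M^{-1}$. Moreover, (10) and (11) are feasible for every $d=\delta e$ with $\delta>0$, and certify the ellipsoid $\{x\mid x^\top B^{-1}x\le\delta^2/\max_jB_{jj}\}$.*

*(b) Otherwise, there is a symmetric $B_0\succ0$ such that, for every $\theta>0$, the loop with $B=\theta B_0$ diverges from a nonempty open set of initial states.*

*Proof.* (a) Here $\tilde v=x$. By the last statement of Theorem 1, $M$ is a valid multiplier with $\nu=2$ and $K=0$. For $V(x)=x^\top B^{-1}x$ and arbitrary $x,\tilde w$,

$$V(x-BM\tilde w)-V(x)+(2x-\tilde w)^\top M\tilde w=-\tilde w^\top(M-MBM)\tilde w,$$

and $M-MBM\succ0$. On the box $|x|\le\delta e$, neuron $i$ lies in a sector $[\alpha_i,1]$ with $\alpha_i>0$. Add the circle term $\varepsilon\sum_i(\tilde w_i-\alpha_ix_i)(x_i-\tilde w_i)$. The resulting form has $x$-block $-\varepsilon\operatorname{diag}(\alpha)$ and Schur complement $-(M-MBM)+O(\varepsilon)$. It is thus negative definite for small $\varepsilon>0$, which is (10). Scaling the certificate by $\max_jB_{jj}/\delta^2$ gives (11). Letting $\delta\to\infty$ proves global stability.

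(b) Choose $i$ and $\varsigma\in\{\pm1\}$ with $\varsigma(Mw^*)_i>\rho_i$. Choose $z\in\{\pm1\}^n$ with $z_i=\varsigma$ and $z_j=-\varsigma\operatorname{sign}M_{ij}$ whenever $j\ne i$ and $M_{ij}\ne0$. Then $\bar u=-M(z-w^*)$ satisfies $\varsigma\bar u_i=\varsigma(Mw^*)_i-\rho_i>0$. By taking $|\bar x_i|$ large, we find a vector $\bar x$ with sign pattern $z$ and $\bar x^\top\bar u>0$. The matrix

$$B_0=\frac{\bar x\bar x^\top}{\bar x^\top\bar u}+I-\frac{\bar u\bar u^\top}{\bar u^\top\bar u}$$

is positive definite and satisfies $B_0\bar u=\bar x$. As $\min_jz_jx_j\to\infty$, we have $u\to\bar u$ and $Bu\to\theta\bar x$. Hence, for large $R$, every $z_jx_j$ increases by at least $\theta|\bar x_j|/2$ per step on the set $\{\min_jz_jx_j>R\}$. This set is invariant, and all solutions in it diverge. ∎

For a comparison with existing multipliers, take the data (8) and

$$B=\frac1{16}\begin{bmatrix}1&3\\3&10\end{bmatrix},\qquad BM=\frac1{16}\begin{bmatrix}-1&5\\-4&17\end{bmatrix}.$$

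The eigenvalues of $BM$ are positive and sum to one, so $B\prec M^{-1}$. By Theorem 4, the certified ellipsoids exhaust $\mathbb R^2$.

Now consider any multiplier that is valid for all time-invariant diagonal nonlinearities with the local sector and slope bounds of the two neurons. This includes the full-block circle and Yakubovich multipliers and diagonal Zames–Falb multipliers of any order. Such a multiplier also covers the constant gain $\Delta=\operatorname{diag}(3/4,\tanh(d_2)/d_2)$. For $d_2\ge23$,

$$\operatorname{trace}(I-BM\Delta)\ge2+\tfrac1{16}\big(\tfrac34-\tfrac{17}{23}\big)>2,$$

so this gain destabilizes the loop and (10) has no solution $X\succ0$. Every ellipsoid certified with such multipliers therefore lies in the strip $|x_2|<23$.

The dependence on the biases is unavoidable. With the same $B$ and $M$, but $b_1=0$ and $1-\tanh^2b_2<1/17$, the same trace computation shows that the origin is unstable.

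### B. Convergence to a forced response

Consider the forced oscillator with one neuron

$$v_{k+2}=-v_k+\theta\big(w_k-\tfrac12w_{k-1}\big)+\zeta_k,\qquad w_k=\tanh v_k,\qquad 0<\theta<\tfrac29 . \tag{13}$$

Its linear part is $G(z)=\theta(1-\frac12z^{-1})/(z^2+1)$. At frequency $\omega$, we have $\operatorname{Re}G=\theta(\cos\omega-\frac12\cos2\omega)/(2\cos\omega)$, which is unbounded in both directions near $\omega=\pi/2$. The frequency inequality of the circle criterion for the sector $[0,1]$ therefore fails. It still fails for any finite multiplier with even lags that does not vanish at $\omega=\pi/2$, since such a multiplier is real there. This rules out finite multipliers of the type in [11] for even periods.

**Corollary 1.** *Let $(v^*_k)_{k\in\mathbb Z}$ be a bounded solution of (13) with $|2w^*_k-w^*_{k-1}|\le1$ for all $k$. Then every solution with the same forcing satisfies $v_k-v^*_k\to0$.*

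*Proof.* The hypothesis is (4) for $M(z)=1-\frac12z^{-1}$, and (7) gives $\kappa_k\le\frac14$. Put $y_k=\tilde w_k-\frac12\tilde w_{k-1}$ and $W_N=\sum_{k=0}^N\tilde w_k^2$. Inequality (6) with $\nu=1$, applied to the truncation of $\tilde v$ to $[0,N]$, gives

$$\tilde v_0\tilde w_0+\sum_{k=1}^N\tilde v_ky_k\ \ge\ W_N-\tfrac12\sum_{k=1}^N\tilde w_k\tilde w_{k-1}-\tfrac14W_N\ \ge\ \tfrac14W_N .$$

The energy $V_k=\tilde v_k^2+\tilde v_{k+1}^2$ satisfies $V_{k+1}-V_k=-2\theta\tilde v_ky_k+\theta^2y_k^2$. Since $\sum_{k=1}^Ny_k^2\le\frac94W_N$, we obtain

$$V_{N+1}+\theta\big(\tfrac12-\tfrac94\theta\big)W_N\le V_1+2\theta\tilde v_0\tilde w_0 .$$

Thus $\tilde w_k\to0$. Because $v^*$ is bounded, $\tilde v_k\to0$ follows. ∎

The functions $\log(1\pm\tanh v)$ are 2-Lipschitz. Hence the hypothesis holds for every bounded solution with $|v^*_k-v^*_{k-1}|\le\frac12\log2$, whatever its amplitude and whether or not it is periodic.

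## V. Conclusion

For activations with bounded log-concave derivative, and references inside the region of strict increase, biases do not rule out Zames–Falb multipliers that couple neurons. The multipliers that preserve positivity are exactly those satisfying (4), and they enter the usual matrix inequalities with an explicit diagonal correction. The same condition applies around time-varying references.

Two questions remain open. We have not determined the smallest correction for tanh itself. Also, the necessity of (4) is proved with large signals, so further multipliers may be valid on a fixed box.

## Appendix

### A. Derivation of Theorem 1

We label the shifted activations by their reference *output*. For $t\in\mathcal I$, set

$$q_t(s)=\varphi\big(\varphi^{-1}(t)+s\big)-t,\qquad p_t(s)=\nu s-q_t(s).$$

As functions of $s$, both are Lipschitz, nondecreasing and zero at zero. For $\sigma=1$, and for $\sigma=-1$ if $\varphi$ is odd,

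$$q_{\sigma t}(s)=\sigma q_t(\sigma s),\qquad p_{\sigma t}(s)=\sigma p_t(\sigma s). \tag{14}$$

The first lemma is a form of Young's inequality.

**Lemma 1.** *If $p,q$ are Lipschitz, nondecreasing and zero at zero, then for all real $x,y$,*

$$p(x)q(y)\le\int_0^xq\,p'\,ds+\int_0^yp\,q'\,ds,$$

*with equality for $x=y$.*

*Proof.* After integration by parts, the right side minus the left side equals $\int_y^x(q(s)-q(y))\,p'(s)\,ds\ge0$. ∎

For distribution functions, the concavity in the next lemma is due to Bobkov [15]. We include a proof because our range may be unbounded.

**Lemma 2.** *Let $\varphi$ be admissible and $s\ne0$. Then $h(t)=\operatorname{sign}(s)\,q_t(s)$ is nonnegative and concave on $\mathcal I$, and*

$$h(t')\ge\big(1-\gamma(t,t')\big)h(t)\qquad\text{for all }t,t'\in\mathcal I. \tag{15}$$

*Proof.* Nonnegativity follows from the monotonicity of $\varphi$. The function $\varphi'$ is positive on $J$ and continuous except possibly at the endpoints of $J$. Thus $t\mapsto q_t(s)$ is locally Lipschitz. Apart from at most two points, its derivative is $\varphi'(v+s)/\varphi'(v)-1$, where $v=\varphi^{-1}(t)$. By log-concavity, this ratio is nonincreasing in $v$ for $s>0$ and nondecreasing for $s<0$. Hence $h$ is concave.

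For $t<t'<u<w_+$, concavity and $h(u)\ge0$ give $h(t')\ge\frac{u-t'}{u-t}h(t)$. Letting $u\to w_+$ proves (15). The case $t'<t$ is symmetric. ∎

### B. Proof of Theorem 1

We index time and neuron jointly. For $a=(k,i)$ and $b=(k-\tau,j)$, write $M_{ab}=M_{\tau,ij}$, which is zero for $|\tau|>\ell$, and $\sigma_{ab}=\sigma_{\tau,ij}$. Write also $t_a=w^*_{k,i}$, $s_a=\tilde v_{k,i}$, $\kappa_a=\kappa_{k,i}$, $\rho_a=\rho_i$ and $c_a=c_i$. For a nonzero coupling, $M_{ab}=-\sigma_{ab}|M_{ab}|$, and $\sigma_{ab}=-1$ occurs only if $\varphi$ is odd. In particular, $\sigma_{ab}\mathcal I=\mathcal I$. The left side of (6) is the finite sum

$$S=\sum_{a,b}M_{ab}\,p_{t_a}(s_a)\,q_{t_b}(s_b)+\sum_a\kappa_a\,q_{t_a}(s_a)^2 .$$

**(i) implies (iii).** *Step 1: Separating the neurons.* Let $a\ne b$ and $\sigma=\sigma_{ab}$. By (14), the corresponding term of $S$ equals $-|M_{ab}|\,p_{t_a}(s_a)\,q_{\sigma t_b}(\sigma s_b)$. Apply Lemma 1 and substitute $s\mapsto\sigma s$ in the second integral. The term is then at least

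$$-|M_{ab}|\left(\int_0^{s_a}q_{\sigma t_b}\,p_{t_a}'\,ds+\int_0^{s_b}p_{\sigma t_a}\,q_{t_b}'\,ds\right).$$

For the remaining terms, use the equality case of Lemma 1 and $q(x)^2=2\int_0^xq\,q'\,ds$. Collecting the integrals with upper limit $s_a$ gives

$$S\ge\sum_a\int_0^{s_a}\big(R_a\,p'_{t_a}+C_a\,q'_{t_a}\big)\,ds, \tag{16}$$

where

$$R_a=M_{aa}q_{t_a}-\sum_{b\ne a}|M_{ab}|\,q_{\sigma_{ab}t_b},\qquad C_a=M_{aa}p_{t_a}-\sum_{b\ne a}|M_{ba}|\,p_{\sigma_{ba}t_b}+2\kappa_aq_{t_a}.$$

Since $p'_{t_a},q'_{t_a}\ge0$, it suffices to prove $sR_a(s)\ge0$ and $sC_a(s)\ge0$ for all $s$.

*Step 2: The rows.* Fix $s\ne0$ and let $h$ be as in Lemma 2. Let $\lambda(t)=\lambda_0+\lambda_1t$ be a supporting line of $h$ at $t_a$, so that $\lambda\ge h\ge0$ on $\mathcal I$ and $\lambda(t_a)=h(t_a)$. Then

$$\operatorname{sign}(s)R_a(s)\ \ge\ M_{aa}\lambda(t_a)-\sum_{b\ne a}|M_{ab}|\,\lambda(\sigma_{ab}t_b)\ =\ \lambda_0\rho_a+\lambda_1(Mw^*)_a .$$

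If $\lambda_1>0$, then $w_-$ is finite because $\lambda\ge0$ on $\mathcal I$. By (4), the right side is at least $\rho_a\lambda(w_-)\ge0$. If $\lambda_1<0$, the same argument applies with $w_+$. If $\lambda_1=0$, the right side is $\lambda_0\rho_a\ge0$.

*Step 3: The columns.* Since $p_t-p_{t'}=q_{t'}-q_t$, the definitions (3) and (7) give

$$C_a=c_a\,p_{t_a}+\sum_{b\ne a}|M_{ba}|\Big(q_{\sigma_{ba}t_b}-\big(1-\gamma(t_a,\sigma_{ba}t_b)\big)q_{t_a}\Big).$$

After multiplication by $s$, the first term is nonnegative because $c_a\ge0$, and the others are nonnegative by (15). This proves (iii).

**The symmetric case.** Inequality (16) holds for any choice of $\kappa_a$. If $M_{ab}=M_{ba}$ and $\kappa_a=0$, then $C_a(s)=\nu c_as-R_a(s)$. The integrand in (16) becomes

$$R_a\,(\nu-2q'_{t_a})+\nu c_a\,s\,q'_{t_a}.$$

For $\nu\ge2\sup\varphi'$, Step 2 shows that its product with $s$ is nonnegative. Hence (6) holds with $K_k=0$.

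**(i) implies (ii), and (iii) implies (iv).** The second claim is immediate. For the first, note that (i) gives (iii) for every $\nu\ge\sup\varphi'$, with $K_k$ independent of $\nu$. Divide (6) by $\nu$ and let $\nu\to\infty$.

**Each of (ii) and (iv) implies (i).** Suppose that $w_+<\infty$ and fix $a$. Set $s_a=s^2$, set $s_b=\sigma_{ab}s$ for the finitely many $b\ne a$ with $M_{ab}\ne0$, and set all other entries to zero. As $s\to\infty$, the signal $\tilde w$ has fixed finite support and stays bounded, with

$$\tilde w_a\to w_+-t_a,\qquad\tilde w_b\to\sigma_{ab}w_+-t_b .$$

Therefore $(M\tilde w)_a\to\rho_aw_+-(Mw^*)_a$. In (5) and (6), every term except the one containing $s_a(M\tilde w)_a$ is $O(s)$. Dividing by $s^2$ gives $(Mw^*)_a\le\rho_aw_+$. If $w_->-\infty$, reversing the sign of the test signal gives the other inequality. ∎

### C. Proof of Theorem 2

Let $D\in\mathbb R^{(L+1)\times(L+1)}$ have ones on the diagonal, $-1$ on the superdiagonal and zeros elsewhere. Let $e_{\rm f}$ and $e_{\rm l}$ be the first and last unit vectors. Then $De=e_{\rm l}$, $D^\top e=e_{\rm f}$, and

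$$2s^\top Ds=s_0^2+s_L^2+\sum_{m=0}^{L-1}(s_m-s_{m+1})^2 .$$

For the ramps $s^\uparrow=(0,\frac1L,\dots,1)$ and $s^\downarrow=(1,\dots,\frac1L,0)$, this gives $s^\top Ds=\frac12(1+\frac1L)$.

**(a)** Put $g=\varphi'\circ\varphi^{-1}$. Let $t_1,t_2$ lie in the range, and let $t_0=(t_1+t_2)/2$. Take three groups of $L+1$ neurons with reference outputs $t_0,t_1,t_2$, and

$$M=\begin{bmatrix}2D&-e_{\rm l}e_{\rm f}^\top&-e_{\rm l}e_{\rm f}^\top\\0&D&0\\0&0&D\end{bmatrix}.$$

This matrix is doubly hyperdominant. Moreover, $\rho=(0,e_{\rm l},e_{\rm l})$ and $Mw^*=(0,t_1e_{\rm l},t_2e_{\rm l})$, so (4) holds. For $\tilde v=\varepsilon(s^\uparrow,s^\downarrow,s^\downarrow)$, the hypothesis gives

$$0\le\lim_{\varepsilon\to0}\frac{\tilde v^\top M\tilde w}{\varepsilon^2}=\tfrac12\big(1+\tfrac1L\big)\big(2g(t_0)+g(t_1)+g(t_2)\big)-g(t_1)-g(t_2).$$

Letting $L\to\infty$ shows that the continuous function $g$ is midpoint concave, hence concave. Thus $\log\varphi'=\log(g\circ\varphi)$ is locally Lipschitz, and its derivative equals $g'\circ\varphi$ almost everywhere. This derivative is nonincreasing, so $\varphi'$ is log-concave.

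**(b)** Fix $t\ne t'$ in $\mathcal I$ and abbreviate $\gamma=\gamma(t,t')\in(0,1)$. Define $\varphi$ by $\varphi(0)=t$ and

$$\varphi'(v)=\begin{cases}\nu\exp\big(-\nu v/(w_+-t)\big),&v\ge0,\\ \nu\exp\big(\nu v/(t-w_-)\big),&v\le0.\end{cases}$$

This activation is admissible with range $\mathcal I$. Its slope is $\nu$ at output $t$ and $\nu(1-\gamma)$ at output $t'$. Take $L+1$ neurons with reference output $t'$, one neuron with reference output $t$, and

$$M=\begin{bmatrix}D&-(1-\gamma)e_{\rm l}\\0&1\end{bmatrix}.$$

This matrix is doubly hyperdominant. Condition (4) is immediate except in the last row of the first group. That row has margin $\gamma$, and the corresponding entry of $Mw^*$ is $t'-(1-\gamma)t\in\{\gamma w_-,\gamma w_+\}$, so (4) holds there too.

The correction computed with $\hat\gamma$ vanishes on the first group and equals $\frac12(1-\gamma)\hat\gamma(t,t')$ on the last neuron. For $\tilde v=\varepsilon(s^\uparrow,1)$, we have

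$$\tilde w=\varepsilon\nu\big((1-\gamma)s^\uparrow,1\big)+o(\varepsilon),\qquad\nu\tilde v-\tilde w=\varepsilon\nu\big(\gamma s^\uparrow,0\big)+o(\varepsilon).$$

The left side of (6), divided by $\varepsilon^2$, therefore tends to

$$\nu^2(1-\gamma)\Big[\tfrac\gamma2\big(1+\tfrac1L\big)-\gamma+\tfrac12\hat\gamma(t,t')\Big].$$

This limit is nonnegative for every $L$, which forces $\hat\gamma(t,t')\ge\gamma$.

**(c)** Sufficiency follows from Theorem 1, because enlarging the range weakens (4).

For necessity, consider $\varphi(v)=w_-+\min\{\exp(v),R\}$. It is admissible, and its range contains $\mathcal I$ for large $R$. For any given $\tilde v$ and sufficiently large $R$, we have $\tilde w_j=\beta_j(\exp(\tilde v_j)-1)$ with $\beta_j=w_j^*-w_->0$. Hence $F=\tilde v^\top M\tilde w$ is nonnegative for these exponentials and all $\tilde v$. We use two test vectors and let $s\to\infty$:

- With $\tilde v_j=s$, $\tilde v_i=-s^2$ for one $i\ne j$, and all other entries zero, $F/(s^2\exp s)\to-M_{ij}\beta_j$. Thus $M_{ij}\le0$.
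- With $\tilde v_j=s$ and all other entries equal to $s-\sqrt s$, $F/(s\exp s)\to(M^\top e)_j\beta_j$. Thus $M^\top e\ge0$.

Finally, take an admissible activation with range exactly $\mathcal I$. The last step of Appendix B uses only the signs of the couplings, so it gives $w_-Me\le Mw^*\le w_+Me$. Since $w_-<w_+$, this also implies $Me\ge0$. ∎
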